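\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The minimal dimension of a local Lagrangian formulation of optimal transport with a non--convex cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mikami and Yamamoto wrote optimal transport on $\R^d$ with a concave cost as a least action problem whose integrand depends on the whole path. We determine when one can instead use a local integrand $L(t,Z(t),Z'(t))\ge0$, where $Z(t)\in\R^n$ contains $n-d$ auxiliary variables. For all marginals, we require equal values and a minimizer with Lipschitz paths. We allow $L$ to be singular at $t=0,1$. For the cost $|x-y|^p$, $0<p<1$, a continuous $L$ exists if and only if $n>d/p$, and a smooth $L$ exists if and only if $n>2d/p$. For $n\ge2$, we also characterize the non--negative, lower semicontinuous, locally bounded costs which admit a continuous $L$. If $d\ge2$, every non--negative locally Lipschitz cost admits one with $n=d$.
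\end{abstract}

Keywords: local Lagrangian, concave cost, optimal transport, auxiliary variables, inverse problem of the calculus of variations

AMS subject classifications: 49Q22, 49N45, 30L05

\section{Introduction}\label{intro}

Fix $d\ge1$ and a Borel cost $c:\R^d\times\R^d\to[0,\infty)$. Given Borel probability measures $P_0,P_1$ on $\R^d$, the Monge--Kantorovich problem is
\begin{equation}
T_c(P_0,P_1):=\inf\{E[c(X_0,X_1)]:X_i\hbox{ has law }P_i,\ i=0,1\},
\end{equation}
where the probability space may vary (see \cite{V}, and \cite{GM,PPS} for concave costs).

If $c(x,y)$ is a convex function of $y-x$, then Jensen's inequality turns $T_c$ into a least action problem, as in the Benamou--Brenier formula \cite{BB}. This fails for $c(x,y)=|x-y|^p$, $0<p<1$, since fast motion makes $\int_0^1|X'(t)|^pdt$ arbitrarily small.

Mikami and Yamamoto \cite[Theorem 2.1]{MY} found a substitute. Let $c(x,y)=\ell(|x-y|)$, where $\ell(0)=0$ and $\ell(u)/u$ is non--increasing. Then
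\begin{equation}\label{MYf}
T_c(P_0,P_1)=\inf E\left[\int_0^1N_1\,\ell\left(\frac{|X'(t)|}{N_1}\right)dt\right],\quad
N_1:=\frac{\|X'\|_\infty}{|X(1)-X(0)|},
\end{equation}
with $N_1:=1$ if $X(1)=X(0)$. The infimum is over processes with Lipschitz paths and endpoint laws $P_0,P_1$, and it is attained whenever $T_c$ is.

The integrand in (\ref{MYf}) depends, through $N_1$, on the past and the future of the path. We ask how far this dependence can be removed. We let the integrand depend on the time, the position, and finitely many auxiliary variables, which can serve as a memory.

Let $n\ge d$, and let $\pi:\R^n\to\R^d$ be the projection onto the first $d$ coordinates. For a Borel function $L:(0,1)\times\R^n\times\R^n\to[0,\infty]$, put
\begin{align}
S_L(\gamma)&:=\int_0^1L(t,\gamma(t),\gamma'(t))dt,\\
V_L(P_0,P_1)&:=\inf\{E[S_L(Z)]:\pi Z(i)\hbox{ has law }P_i,\ i=0,1\},\label{VL}
\end{align}
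where $Z$ runs over the $\R^n$--valued processes with a.s.\ Lipschitz paths. We call $L$ an \emph{exact Lagrangian for $c$ in dimension $n$} if, for all $P_0,P_1$,
$$V_L(P_0,P_1)=T_c(P_0,P_1)\quad\hbox{and the infimum in (\ref{VL}) is attained.}$$
No bound on $L$ is imposed as $t\to0$ or $t\to1$.

For $c(x,y)=|x-y|^p$, $0<p<1$, we prove (see Theorem \ref{thm3}):
\begin{align}
\hbox{a continuous exact Lagrangian exists}&\iff n>d/p,\label{i1}\\
\hbox{a smooth exact Lagrangian exists}&\iff n>2d/p.\label{i2}
\end{align}
For instance, the least dimensions for $\sqrt{|x-y|}$ on the line are $3$ and $5$. The lower bounds only need $L$ to be locally bounded, respectively $C^2$, on some short time interval. The Lagrangians which reach these bounds are strictly convex in the velocity.

We derive (\ref{i1}) from a criterion for all lower semicontinuous, locally bounded costs, valid for $n\ge2$ (see Theorem \ref{thm1}). It also decides when no memory is needed in (\ref{MYf}). For non--decreasing $\ell$ and $d\ge2$, a continuous exact Lagrangian with $n=d$ exists if and only if $\ell'(0+)<\infty$ (see Theorem \ref{thm2}).

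Most earlier work starts from a Lagrangian and studies the cost which it generates (see \cite{BeBu,FF,Liu} and \cite[Chapter 7]{V}). A Tonelli Lagrangian generates a locally semiconcave cost \cite[Theorem B.19]{FF}, which excludes $|x-y|^p$ for $p\le1$. That obstruction does not apply to Lagrangians which are singular at the end times, as (\ref{i2}) shows. The closest converse we know is Moser's theorem \cite{Mo} that smooth monotone twist maps, in one degree of freedom, come from Lagrangians. Pass and Shenfeld \cite{PS} gave a dynamical formulation on $\R^{2d}$ for semiconvex costs. They impose both marginals at the final time, so their problem is not of the form (\ref{VL}), and $|x-y|^p$ is not semiconvex for $p<1$. We know of no earlier bound on the dimension $n$.

Section \ref{main} contains the statements and section \ref{proofs} the proofs. Two geometric lemmas and the claims of Remark \ref{rk2} are proved in the Appendix.

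\section{Main result}\label{main}

We use two assumptions on costs.

\noindent
(A1). $c:\R^d\times\R^d\to[0,\infty)$ is lower semicontinuous and locally bounded.

\noindent
(A2). $c(x,y)=\ell(|x-y|)$, where $\ell(0)=0$ and, on $(0,\infty)$, $\ell$ is positive and non--decreasing and $\ell(u)/u$ is non--increasing.

\medskip
We consider four classes of Lagrangians. Here $J$ denotes some non--empty open subinterval of $(0,1)$.

\noindent
(L1). $L$ is locally bounded on $J\times\R^n\times\R^n$.

\noindent
(L2). There are continuous $\kappa\ge0$ on $(0,1)$ and continuous $b$, $U\geq 0$ on $(0,1)\times\R^n$ such that
$$L(t,z,v)=\tfrac12|v-b(t,z)|^2+\kappa(t)|v-b(t,z)|+U(t,z).$$
(L3). $L$ is finite and of class $C^2$ on $J\times\R^n\times\R^n$.

\noindent
(L4). There are $\kappa>0$, $b$ and $U\ge0$, of class $C^\infty$ on $(0,1)\times\R^n$, such that
$$L(t,z,v)=\kappa(t,z)|v-b(t,z)|^2+U(t,z).$$

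\begin{remark}\label{rk1}
(A2) consists of the assumptions (A1,i,iii) and (A2,i) of \cite{MY}. It makes $\ell$ subadditive, and continuous on $(0,\infty)$. Hence $c$ is a metric which satisfies (A1). Moreover $\ell'(0+)=\sup_{u>0}\ell(u)/u\in(0,\infty]$.
\end{remark}

Our first theorem identifies the costs which have a local formulation.

\begin{theorem}\label{thm1}
Assume (A1) and let $n\ge\max(d,2)$. The following are equivalent.\\
(i) $c$ has an exact Lagrangian in dimension $n$ which satisfies (L1).\\
(ii) $c$ has an exact Lagrangian in dimension $n$ which satisfies (L2).\\
(iii) There are $f,g:\R^n\times\R^d\to[0,\infty)$, $1$--Lipschitz in the first variable and lower semicontinuous in the second, such that
\begin{equation}\label{fact}
c(x,y)=\min_{z\in\R^n}\{f(z,x)+g(z,y)\},\quad x,y\in\R^d.
\end{equation}
The implication (i)$\Rightarrow$(iii) also holds for $n=d=1$.
\end{theorem}

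\begin{corollary}\label{cor}
Assume (A1) and let $n\ge\max(d,2)$.\\
(i) If $c(x,y)$ is locally Lipschitz in $x$, locally uniformly in $y$, then the conditions of Theorem \ref{thm1} hold.\\
(ii) If $c$ is a metric, then they hold if and only if there is a map $e:\R^d\to\R^n$, not necessarily continuous, such that
\begin{equation}\label{emb}
c(x,y)\le|e(x)-e(y)|,\quad x,y\in\R^d.
\end{equation}
\end{corollary}

Maps as in (\ref{emb}) are the embeddings without shrinking studied by Altaf and Cs\"ornyei \cite{AC} in connection with Sard's theorem.

The next theorem treats (\ref{MYf}) without auxiliary variables.

\begin{theorem}\label{thm2}
Assume (A2) and let $n=d$.\\
(i) Let $d\ge2$. If $\ell'(0+)<\infty$, then $c$ has an exact Lagrangian which satisfies (L2). If $\ell'(0+)=\infty$, then it has none which satisfies (L1).\\
(ii) If $d=1$, then $c$ has an exact Lagrangian if and only if $\ell$ is linear.
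\end{theorem}

For powers, the number of auxiliary variables can be computed.

\begin{theorem}\label{thm3}
Let $c(x,y)=|x-y|^p$ and $n\ge d$.\\
(i) Let $0<p<1$. If $n>d/p$, then $c$ has an exact Lagrangian in dimension $n$ which satisfies (L2). If $n\le d/p$, then it has none which satisfies (L1).\\
(ii) Let $0<p\le1$. If $n>2d/p$, then $c$ has an exact Lagrangian in dimension $n$ which satisfies (L4). If $n\le2d/p$, then it has none which satisfies (L3).
\end{theorem}

\begin{remark}\label{rk2}
(i) The lower bound in Theorem \ref{thm3}, (i) needs the existence of minimizers. For $c(x,y)=|x-y|^p$, $0<p<1$, and $n=\max(d,2)$, some $L$ in the class (L2) satisfies $V_L=T_c$ for all marginals.\\
(ii) For the same cost and any $n$, no exact Lagrangian is bounded near $t=0$, or near $t=1$, locally uniformly in $(z,v)$. Thus the singularities at the end times are unavoidable. We do not decide whether they can be avoided for locally Lipschitz costs.\\
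(iii) Theorem \ref{thm2} and Theorem \ref{thm3}, (i) remain true if (\ref{VL}) is taken over all absolutely continuous processes.
\end{remark}

\section{Proofs of results in section 2}\label{proofs}

We say that a path $\gamma$ joins $\pi\gamma(0)$ to $\pi\gamma(1)$. Suppose that $L$ is exact. Taking delta measures for $P_0,P_1$, we see that
\begin{equation}\label{low}
S_L(\gamma)\ge c(\pi\gamma(0),\pi\gamma(1))
\end{equation}
for every Lipschitz $\gamma$, and that any $x$ is joined to any $y$ by an \emph{optimal path}, i.e.\ a Lipschitz path with equality in (\ref{low}).

Conversely, assume (A1) and (\ref{low}), and suppose that optimal paths $\gamma_{x,y}$ can be chosen Borel measurably in $(x,y)$. Then $L$ is exact. Indeed, $V_L\ge T_c$, the problem $T_c$ has a minimizer $(X_0,X_1)$ since $c\ge0$ is lower semicontinuous \cite[Theorem 4.1]{V}, and $Z=\gamma_{X_0,X_1}$ has expected action $T_c$.

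The first lemma produces the factorization (\ref{fact}).

\begin{lemma}\label{glue}
Assume (A1). For each integer $M\ge1$, let $\Gamma_M$ be a set of tuples $(x,y,e,a^-,a^+)\in\R^d\times\R^d\times\R^n\times[0,\infty)^2$ with $|x|,|y|,|e|\le M$ and $a^-+a^+=c(x,y)$. Suppose that every pair $(x,y)$ occurs in some $\Gamma_M$, and that, for some $K_M>0$, any two tuples in $\Gamma_M$ satisfy
\begin{equation}\label{switch}
c(x_1,y_2)\le a_1^-+a_2^++K_M|e_1-e_2|.
\end{equation}
Then (iii) of Theorem \ref{thm1} holds.
\end{lemma}

\begin{proof}
In $\Gamma_M$, replace $e$ by $q_M+K_Me$. Choose $q_M\in\R^n$ inductively, so that the new points of $\Gamma_M$ are at distance at least $\sup_{|x|,|y|\le M}c(x,y)$ from those of $\Gamma_1,\dots,\Gamma_{M-1}$. Then (\ref{switch}) holds on $\bigcup_M\Gamma_M$ with the constant $1$.

Let $f_0(z,x)$ be the infimum of $a^-+|z-e|$ over the tuples with first entry $x$. Let $g_0(z,y)$ be the infimum of $a^++|z-e|$ over those with second entry $y$. These functions are finite and $1$--Lipschitz in $z$. We have $f_0(z,x)+g_0(z,y)\ge c(x,y)$, with equality at $z=e$ for any tuple which begins with $x,y$. Let $f,g$ be their lower semicontinuous envelopes in the second variable. They have the same properties, since $c$ is lower semicontinuous.
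\end{proof}

The main step is the construction of $L$ from (\ref{fact}). We need curves from every $z$ to every $y$ such that, at each time $t<1$, the starting point is a Lipschitz function of the current position. The curves will branch through rearrangements on infinitely many dyadic scales, an idea taken from Depauw's example of non--uniqueness for the transport equation \cite{De}.

Put $t_k:=1-2^{-k-1}$ for $k\ge0$. We write $\alpha=(z_\alpha,y_\alpha)$ for a point of $\R^n\times\R^n$. For a pair $\alpha,\beta$, the symbol $\Delta$ denotes the value at $\alpha$ minus the value at $\beta$.

\begin{lemma}\label{curves}
Let $n\ge2$, and let $g:\R^n\times\R^n\to[0,\infty)$ be $1$--Lipschitz in the first variable and lower semicontinuous in the second. There are curves $\sigma_\alpha:[0,1]\to\R^n$, non--decreasing functions $a_\alpha$ on $[0,1)$, and a non--decreasing unbounded $C^1$ function $K:[0,1)\to[1,\infty)$ with the following properties.\\
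(a) Each $\sigma_\alpha$ is Lipschitz, $\alpha\mapsto\sigma_\alpha$ is Borel, $\sigma_\alpha(0)=z_\alpha$, $\sigma_\alpha(1)=y_\alpha$, $a_\alpha(0)=0$, and $a_\alpha(1-)=g(\alpha)$.\\
(b) $\sigma_\alpha$ and $a_\alpha$ are $C^1$ on $[0,1)$. Their derivatives vanish at $0$ and are Lipschitz on each $[0,t_k]$, uniformly in $\alpha$.\\
(c) For all $\alpha,\beta$ and $t<1$,
\begin{align*}
|\Delta z|+|\Delta a(t)|&\le K(t)|\Delta\sigma(t)|,\\
|\Delta\sigma'(t)|+|\Delta a'(t)|&\le K(t)|\Delta\sigma(t)|^{1/2}.
\end{align*}
(d) If $\sigma_{\alpha_k}(t_k)\to y$, then for every $z\in\R^n$,
$$\liminf_{k\to\infty}\{|z-z_{\alpha_k}|+a_{\alpha_k}(t_k)\}\ge g(z,y).$$
\end{lemma}

\begin{proof}
It suffices to obtain (c) with a constant on each $[0,t_k]$, since $K$ can then be chosen above these constants. We denote by $\lfloor z\rfloor$ and $\{z\}$ the coordinatewise integer and fractional parts, and by $C_n$ constants which depend only on $n$.

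\emph{Step 1: the positions at time $t_k$.}
Let $W_k:=[-k,k)^n$. We define a partition $\mathcal B_k$ of $\R^n\times\R^n$ into blocks $B=Q\times D$, where $Q$ is an integer translate of $[0,1)^n$. If $Q\not\subset W_k$, then $D=\R^n$ and the block is \emph{idle}. If $Q\subset W_k$, then $D$ is either $\R^n\setminus W_k$ or a half--open dyadic cube of side $2^{-k}$ in $W_k$, and the block is \emph{active}. There are finitely many active blocks, and $\mathcal B_{k+1}$ refines $\mathcal B_k$.

Put $g_k(z,y):=\inf_{y'\in D}g(z,y')$ on an active block, and $g_k:=0$ on an idle block. Then $g_k$ is bounded, $|\Delta g_k|\le|\Delta z|$ within each block, and $0=g_0\le g_k\uparrow g$.

We shall choose inductively $\varepsilon_k\in(0,2^{-k-1}]$ and points $q_B$, $B\in\mathcal B_k$, such that:
\begin{itemize}
\item $q_B\in D$ if $B$ is active, and $q_B$ is the integer point of $Q$ if $B$ is idle;
\item the \emph{boxes} $q_B+[0,\varepsilon_k]^n$ are at mutual distance at least $\varepsilon_k$.
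\end{itemize}
The curves will satisfy
$$\sigma_\alpha(t_k)=\Phi_k(\alpha):=q_B+\varepsilon_k\{z_\alpha\},\quad a_\alpha(t_k)=g_k(\alpha),\quad\alpha\in B\in\mathcal B_k.$$
For $k=0$ all blocks are idle, and we take $\varepsilon_0:=1/2$.

\emph{Step 2: moves.}
A \emph{move} from a map $\Phi$ to a map $\tilde\Phi$, on an interval $[s,s+\tau]$, is given by
$$\sigma_\alpha(t)=(1-\theta)\Phi(\alpha)+\theta\tilde\Phi(\alpha),\quad\theta=3u^2-2u^3,\quad u=\frac{t-s}{\tau}.$$
Its size is $R:=\sup|\tilde\Phi-\Phi|$, and this will always be finite. The velocity vanishes at both ends, and
$$|\sigma_\alpha'|\le2R/\tau,\quad|\sigma_\alpha''|\le6R/\tau^2,\quad(\theta')^2\le36\tau^{-2}\theta(1-\theta).$$

Let $\mu>0$. A pair $\alpha,\beta$ is \emph{$\mu$--ordered} if, for each coordinate $j$, both $\Delta\Phi_j$ and $\Delta\tilde\Phi_j$ are multiples of $\Delta z_j$ by factors at least $\mu$. In this case $\theta(1-\theta)|\Delta\tilde\Phi-\Delta\Phi|\le|\Delta\sigma|$, and we get
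\begin{equation}\label{ord}
|\Delta z|\le\mu^{-1}|\Delta\sigma|,\quad|\Delta\sigma'|^2\le72R\tau^{-2}|\Delta\sigma|.
\end{equation}
A pair is \emph{$r$--separated} if $|\Delta\sigma|\ge r$ throughout the move. In this case
\begin{equation}\label{sep}
|\Delta z|\le\Big(1+\frac2r\sup_\alpha|\sigma_\alpha-z_\alpha|\Big)|\Delta\sigma|,\quad|\Delta\sigma'|^2\le\frac{16R^2}{\tau^2r}|\Delta\sigma|.
\end{equation}
The supremum here is bounded on any interval $[0,t]$ on which (b) holds.

On $[0,t_0]$, we put $a_\alpha=0$ and move from $z_\alpha$ to $\Phi_0(\alpha)=(z_\alpha+\lfloor z_\alpha\rfloor)/2$. All pairs are $1/2$--ordered, so (b) and (c) hold there.

Suppose that the construction is complete up to $t_k$. Write $\varepsilon=\varepsilon_k$, and divide $[t_k,t_{k+1}]$ into four intervals of length $\tau=2^{-k-4}$.

\emph{Step 3: splitting the boxes on the first interval.}
Choose $N$ such that each block of $\mathcal B_k$ contains at most $N$ blocks of $\mathcal B_{k+1}$. Number these sub--blocks $0,1,\dots$ within each block, and let $i(\alpha)$ be the number of the one which contains $\alpha$. For $m\ge0$, $s\in[0,1)$ and $i\in\{0,\dots,N-1\}$, put
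$$h_m(s,i):=2^{-m}\left(\lfloor2^ms\rfloor+\frac{2i+\{2^ms\}}{2N}\right).$$
This number lies in the same dyadic interval of length $2^{-m}$ as $s$. Moreover,
\begin{gather}
s\mapsto h_m(s,i)-\frac{s}{2N}\quad\hbox{is non--decreasing},\label{h1}\\
|h_m(s,i)-h_m(s',i')|\ge\frac{2^{-m}}{2N}\quad\hbox{for all $s,s'$, if }i\ne i'.\label{h2}
\end{gather}
For $\alpha\in B\in\mathcal B_k$, with $\zeta=\{z_\alpha\}$ and $i=i(\alpha)$, put
$$H_m(\alpha):=q_B+\varepsilon\big(h_{\lceil m/2\rceil}(\zeta_1,i),h_{\lfloor m/2\rfloor}(\zeta_2,i),\dots,h_{\lfloor m/2\rfloor}(\zeta_n,i)\big).$$
This point is in the box of $B$, and $|H_m-\Phi_k|\le C_n\varepsilon2^{-m/2}$.

For each $m\ge0$, we move from $H_{m+1}$ to $H_m$ on $[t_k+\frac{\tau}{m+2},t_k+\frac{\tau}{m+1}]$. The size and the duration of this move satisfy
\begin{equation}\label{size}
R_m\le C_n\varepsilon2^{-m/2},\quad\tau_m=\frac{\tau}{(m+1)(m+2)}.
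\end{equation}
Hence $R_m/\tau_m\to0$ and $R_m/\tau_m^2$ is bounded. This gives (b), including at $t_k$. To bound $\Delta z$ and $\Delta\sigma'$, we distinguish three kinds of pairs.
\begin{itemize}
\item A pair in one block of $\mathcal B_{k+1}$ is $\varepsilon/(2N)$--ordered, by (\ref{h1}).
\item A pair in different blocks of $\mathcal B_k$ is $\varepsilon$--separated.
\item Any other pair lies in one block of $\mathcal B_k$ and has $i(\alpha)\ne i(\beta)$. The move fixes either the first or the second coordinate. By (\ref{h2}), the pair is $r_m$--separated, with $r_m=\varepsilon2^{-m/2}/(4N)$. The ratio $R_m/r_m$ is bounded, which controls the second inequality in (\ref{sep}). In place of the first one, we use
$$\varepsilon|\Delta z|=|\Delta\Phi_k|\le|\Delta\sigma|+C_n\varepsilon2^{-m/2}\le(1+4NC_n)|\Delta\sigma|.$$
\end{itemize}
In all cases, the bounds on $\Delta z$ and $\Delta\sigma'$ in (c) hold uniformly in $m$.

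\emph{Step 4: relocating the boxes on the second and third intervals.}
On the sub--block $B'\subset B$ with number $i$, we have
$$H_0(\alpha)=\tilde q_{B'}+\frac{\varepsilon}{2N}\{z_\alpha\},\quad\tilde q_{B'}:=q_B+\frac{\varepsilon i}{N}(1,\dots,1).$$
The cubes $\tilde q_{B'}+[0,\varepsilon/(2N)]^n$, $B'\in\mathcal B_{k+1}$, are at mutual distance at least $\varepsilon/(2N)$.

For idle $B'$, put $q_{B'}:=\tilde q_{B'}$, which is the required integer point. For the active blocks $B'=Q'\times D'$, choose $q_{B'}\in D'$ one after another, so that the points $(1-\theta)\tilde q_{B'}+\theta q_{B'}$, $B'\in\mathcal B_{k+1}$, are distinct for each $\theta\in[0,1]$. This is possible: a collision with a block $B''$ already treated forces $q_{B'}\in q_{B''}+\R(\tilde q_{B'}-\tilde q_{B''})$, and countably many lines do not cover $D'$ when $n\ge2$.

All but finitely many of these points are fixed integer points. Their mutual distances are therefore at least some $r>0$, uniformly in $\theta$. Put
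$$\varepsilon_{k+1}:=\min\left(\frac{\varepsilon}{2N},\frac{r}{1+\sqrt n}\right).$$
Then the requirements of Step 1 hold for $k+1$. On the second interval we move from $H_0$ to $\tilde q_{B'}+\varepsilon_{k+1}\{z_\alpha\}$, and on the third from there to $\Phi_{k+1}$. In both moves, a pair in one block of $\mathcal B_{k+1}$ is $\varepsilon_{k+1}$--ordered, and any other pair is $\varepsilon_{k+1}$--separated. Thus (\ref{ord})--(\ref{sep}) apply.

\emph{Step 5: the functions $a_\alpha$.}
On the first three intervals, put $a_\alpha:=g_k(\alpha)$. On the fourth, keep $\sigma_\alpha$ at rest and put $a_\alpha:=(1-\theta)g_k(\alpha)+\theta g_{k+1}(\alpha)$, with $\theta$ as in Step 2.

On the first three intervals, a pair in one block of $\mathcal B_k$ has $|\Delta a|\le|\Delta z|$, and any other pair has $|\Delta\sigma|\ge\varepsilon_{k+1}$. On the fourth, the same holds with $\mathcal B_{k+1}$, and also $|\Delta a'|\le4|\Delta z|/\tau$ within a block. Since $a_\alpha$ and $a_\alpha'$ are uniformly bounded on $[t_k,t_{k+1}]$, the remaining bounds in (c) follow. This completes the induction.

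\emph{Step 6: proof of (a) and (d).}
Fix $\alpha$. For large $k$, its block $Q\times D\in\mathcal B_k$ is active and $D$ is a dyadic cube which contains $y_\alpha$. Hence $|\sigma_\alpha-y_\alpha|\le C_n2^{-k}$ on $[t_k,t_{k+1}]$. Together with (\ref{size}), this gives $|\sigma_\alpha'|\le C_n$ there. So $\sigma_\alpha$ is Lipschitz and ends at $y_\alpha$. The rest of (a) is clear from the construction.

Suppose that $\Phi_k(\alpha_k)\to y$, and let $B_k=Q_k\times D_k\in\mathcal B_k$ contain $\alpha_k$. Then $q_{B_k}\to y$, so $q_{B_k}\in W_k$ for large $k$. It follows that $B_k$ is active and that $D_k$ is a cube of side $2^{-k}$ which contains $q_{B_k}$. Since
$$|z-z_{\alpha_k}|+g_k(\alpha_k)\ge\inf_{y'\in D_k}g(z,y'),$$
lower semicontinuity gives (d).
\end{proof}

We now make these curves minimize an action.

\begin{proposition}\label{half}
In the setting of Lemma \ref{curves}, there is
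$$L^g(t,w,v)=|v-b(t,w)|^2+2K(t)|v-b(t,w)|+U(t,w),$$
where $b$ and $U\ge0$ are continuous on $[0,1)\times\R^n$ and vanish at $t=0$, such that $S_{L^g}(\sigma_\alpha)=g(\alpha)$ for all $\alpha$, and $S_{L^g}(\gamma)\ge g(\gamma(0),\gamma(1))$ for all absolutely continuous $\gamma$.
\end{proposition}

\begin{proof}
Let $\delta(t,w):=\inf_\alpha|w-\sigma_\alpha(t)|$. Following McShane \cite{Mc}, put
\begin{align*}
b_j(t,w)&:=\inf_\alpha\{\sigma_{\alpha,j}'(t)+K(t)|w-\sigma_\alpha(t)|^{1/2}\},\quad1\le j\le n,\\
\lambda(t,w)&:=\inf_\alpha\{a_\alpha'(t)+K(t)|w-\sigma_\alpha(t)|^{1/2}\}\ge0.
\end{align*}
By (b), these infima can locally be restricted to bounded $z_\alpha$, and then they are infima of equicontinuous families. So $\delta,b,\lambda$ are continuous. By (c), for every $\alpha$,
\begin{equation}\label{ext}
|b-\sigma_\alpha'|\le\sqrt nK|w-\sigma_\alpha|^{1/2},\quad|\lambda-a_\alpha'|\le K|w-\sigma_\alpha|^{1/2}.
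\end{equation}
Define
$$U:=\lambda+6K'\delta+(K+2\sqrt nK^2)\sqrt{3\delta}.$$
Then $L^g(t,\sigma_\alpha,\sigma_\alpha')=a_\alpha'$, so that $S_{L^g}(\sigma_\alpha)=g(\alpha)$. Every point is the starting point of some $\sigma_\alpha$, so $b$ and $U$ vanish at $t=0$.

Let $\gamma$ be absolutely continuous with finite action, and write $\delta(t)$ for $\delta(t,\gamma(t))$. Put
$$u_\alpha(t):=|\gamma(0)-z_\alpha|+a_\alpha(t)+2K(t)|\gamma(t)-\sigma_\alpha(t)|,\quad u:=\inf_\alpha u_\alpha.$$
Then $u(0)=0$. By (c) and the triangle inequality,
$$u_\alpha-u_\beta\ge K|\gamma-\sigma_\alpha|-3K|\gamma-\sigma_\beta|.$$
Therefore, for $\varepsilon>0$,
\begin{equation}\label{near}
u_\alpha(t)\le u(t)+\varepsilon\quad\Longrightarrow\quad|\gamma(t)-\sigma_\alpha(t)|\le3\delta(t)+\varepsilon.
\end{equation}
From (\ref{near}) and (b), on each $[0,t_k]$ we have $|u(s)-u(t)|\le C(|s-t|+|\gamma(s)-\gamma(t)|)$ for some $C$. So $u$ is absolutely continuous there.

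Let $u$ and $\gamma$ be differentiable at $t$. For small $h>0$, choose $\alpha=\alpha(h)$ with $u_\alpha(t)\le u(t)+h^2$. By the uniformity in (b),
$$\frac{u(t+h)-u(t)}{h}\le\big(a_\alpha'+2K'|\gamma-\sigma_\alpha|+2K|\gamma'-\sigma_\alpha'|\big)(t)+o(1).$$
Using (\ref{ext})--(\ref{near}) and letting $h\to0$, we obtain $u'(t)\le L^g(t,\gamma(t),\gamma'(t))$. Hence $u(t_k)\le S_{L^g}(\gamma)$ for all $k$.

Choose $\alpha_k$ with $u_{\alpha_k}(t_k)\le S_{L^g}(\gamma)+1/k$. Since $K(t_k)\to\infty$, we have $\sigma_{\alpha_k}(t_k)\to\gamma(1)$. Now (d) gives $S_{L^g}(\gamma)\ge g(\gamma(0),\gamma(1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Clearly (ii) implies (i).

We show that (i) implies (iii), for any $n\ge d$. Fix $[t_*,t_*+\tau]\subset J$ with $\tau>0$. Consider the optimal paths $\gamma$ such that
\begin{equation}\label{bdd}
|\gamma(t)|\le M,\quad|\gamma(t)-\gamma(t_*)|\le M|t-t_*|,\quad0\le t\le1.
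\end{equation}
Let $\Gamma_M$ consist of the corresponding tuples $(\pi\gamma(0),\pi\gamma(1),\gamma(t_*),a^-,a^+)$, where $a^-$ and $a^+$ are the actions of $\gamma$ on $[0,t_*]$ and $[t_*,1]$.

For two such paths, put $h:=\tau|\gamma_1(t_*)-\gamma_2(t_*)|/(2M)\le\tau$. Follow $\gamma_1$ until $t_*$, go to $\gamma_2(t_*+h)$ at constant velocity in time $h$, and then follow $\gamma_2$. On the middle piece, $|z|\le M$ and $|v|\le M+2M/\tau$. By (L1), its action is at most $h$ times a constant depending on $M$. Since $L\ge0$, (\ref{low}) gives (\ref{switch}), and Lemma \ref{glue} applies.

We show that (iii) implies (ii). Apply Proposition \ref{half} to $f(z,\pi w)$ and $g(z,\pi w)$, using the same function $K$ for both. Call the resulting Lagrangians $L^f$ and $L^g$, and put
$$L(t,z,v):=\begin{cases}2L^f(1-2t,z,-v/2),&0<t\le1/2,\\2L^g(2t-1,z,v/2),&1/2\le t<1.\end{cases}$$
Both expressions equal $|v|^2/2+2K(0)|v|$ at $t=1/2$, and $L$ satisfies (L2). For every absolutely continuous $\gamma$,
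$$S_L(\gamma)\ge f(\gamma(1/2),\pi\gamma(0))+g(\gamma(1/2),\pi\gamma(1))\ge c(\pi\gamma(0),\pi\gamma(1)).$$
Given $x,y,z$, follow backwards the curve for $f$ from $z$ to $(x,0)$, and then the curve for $g$ from $z$ to $(y,0)$, both at double speed. This is a Lipschitz path with action $f(z,x)+g(z,y)$, and it is Borel in $(x,y,z)$.

It remains to choose a minimizer $z$ in (\ref{fact}) as a Borel function of $(x,y)$. The set of minimizers is closed and non--empty. It meets a given compact set $A$ exactly when $\min_{z\in A}\{f(z,x)+g(z,y)\}=c(x,y)$, which is a Borel condition. A set--valued map into $\R^n$ with these properties has a Borel selection \cite{KR}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (i), put $e(x):=(x,0)$. For the sufficiency in (ii), take $e$ from (\ref{emb}). In both cases, the tuples $(x,y,e(x),0,c(x,y))$ with $|x|,|y|,|e(x)|\le M$ satisfy the assumptions of Lemma \ref{glue}.

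Conversely, let $c$ be a metric which satisfies (\ref{fact}), and let $e(x)$ be a minimizer for the pair $(x,x)$. Then $f(e(x),x)=g(e(x),x)=0$. Hence
$$c(x,y)\le f(e(x),x)+g(e(x),y)\le|e(x)-e(y)|.$$
This part of the argument is also valid for $n=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) If $\ell'(0+)<\infty$, then $e(x)=\ell'(0+)x$ satisfies (\ref{emb}).

Let $\ell'(0+)=\infty$, and suppose that $e:\R^d\to\R^d$ satisfies (\ref{emb}). Fix $r>0$. If $|e(x)-e(y)|<\ell(r)$, then $|x-y|<r$, and so
$$|x-y|\le\frac{r}{\ell(r)}\ell(|x-y|)\le\frac{r}{\ell(r)}|e(x)-e(y)|.$$
Cut a unit cube $Q$ into equal cubes of diameter less than $\ell(r)$. We find that $e^{-1}(Q)$ has outer measure at most $C_d(r/\ell(r))^d$, which tends to $0$ as $r\to0$. Thus the domain of $e$ is a null set, a contradiction.

(ii) Let $L$ be exact and $r,s>0$. An optimal path from $0$ to $r+s$ meets an optimal path from $r$ to $r$ at some time. Exchanging their remaining parts, we get $\ell(r)+\ell(s)\le\ell(r+s)$ from (\ref{low}). Since $\ell$ is subadditive and monotone, it is linear. If $\ell$ is linear, then $L=\ell(1)|v|$ is exact.
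\end{proof}

For Theorem \ref{thm3} we need two geometric facts. They belong to the circle of ideas around Sard's theorem and Whitney's example (see \cite{Ba,Wh}, and \cite{AC} for an integral test when $d=1$), and we claim no novelty for the threshold $n\nu>d$.

\begin{lemma}\label{null}
Let $0<\nu<1$, and let $A\subset\R^d$ have positive outer measure. If $e:A\to\R^n$ satisfies $|x-y|^\nu\le C|e(x)-e(y)|$ on $A$, then $n\nu>d$.
\end{lemma}

\begin{lemma}\label{cantor}
Let $0<\nu<1$ and $n\nu>d$. There are a closed set $\Lambda\subset[0,\infty)$ with empty interior, a continuous surjection $(\xi,\eta):\Lambda\to\R^d\times\R^d$, and a continuous map $e:\Lambda\to\R^n$ whose last coordinate is $e_n(s)=s$, such that
$$|\xi(s)-\xi(s')|^\nu\le|e(s)-e(s')|,\quad s,s'\in\Lambda.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) An exact Lagrangian in the class (L1) gives (\ref{emb}), and then $np>d$ by Lemma \ref{null}. If $np>d$, apply Lemma \ref{cantor} with $\nu=p$, and choose $s(x)$ with $\xi(s(x))=x$. Then $x\mapsto e(s(x))$ satisfies (\ref{emb}). Since $n\ge2$, Corollary \ref{cor} applies.

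(ii) \emph{The lower bound.} Let $L$ be exact and satisfy (L3). For each $x$, choose a Lipschitz path $\gamma_x$ from $x$ to $x$ with zero action. For some $M$, the set $A$ of those $x$ for which $|\gamma_x|,|\gamma_x'|\le M$ a.e.\ has positive outer measure.

Fix $[t_*,t_*+\tau]\subset J$ with $\tau>0$. For $x,y\in A$, follow $\gamma_x$ until $t_*$, and afterwards follow
$$\gamma_y(t)+\max\Big(1-\frac{t-t_*}{\tau},0\Big)\big(\gamma_x(t_*)-\gamma_y(t_*)\big).$$
Since $L\ge0$, both $L$ and its gradient in $(z,v)$ vanish at $(t,\gamma_y(t),\gamma_y'(t))$ for a.e.\ $t\in J$. By (\ref{low}) and Taylor's formula,
$$|x-y|^p\le C|\gamma_x(t_*)-\gamma_y(t_*)|^2,\quad x,y\in A.$$
Lemma \ref{null} with $\nu=p/2$ gives $n>2d/p$.

\emph{The construction.} Let $n>2d/p$. Apply Lemma \ref{cantor} with $\nu=p/2$, and extend $\xi,\eta$ continuously to $\R$. Let $\chi$ be smooth and non--decreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\chi_k(t):=\chi((t-t_k)/(t_{k+1}-t_k))$.

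Let $\xi^0=\eta^0=0$. For $k\ge1$, choose smooth $\xi^k,\eta^k$ which are uniformly within $2^{-k}$ of $\xi,\eta$. Put
$$\varphi(t,s):=\sum_{k\ge0}\big\{\chi_k(1-t)(\xi^{k+1}-\xi^k)(s)+\chi_k(t)(\eta^{k+1}-\eta^k)(s)\big\}.$$
This function is continuous on $[0,1]\times\R$, smooth for $0<t<1$, and Lipschitz in $t$ for each $s$. Also $\varphi(0,\cdot)=\xi$ and $\varphi(1,\cdot)=\eta$. Define
$$\Psi(t,\zeta):=t(1-t)\zeta+(\varphi(t,\zeta_n),0),\quad0\le t\le1,\ \zeta\in\R^n.$$
Since $n>d$, the last coordinate of $\Psi$ is $t(1-t)\zeta_n$. Hence, for $0<t<1$, $\Psi(t,\cdot)$ has an inverse $G(t,\cdot)$, and $G$ is smooth in $(t,z)$.

Next, put $a(s):=|\xi(s)-\eta(s)|^p$. There are smooth functions $\lambda_k\ge0$ on $\R$ such that
$$\lambda_k'=0\quad\hbox{and}\quad\sum_{k\ge0}\lambda_k=a\quad\hbox{on }\Lambda.$$
To see this, take nested, locally finite partitions of $\R$ into intervals of length at most $2^{-k}$, $k\ge1$, with endpoints outside $\Lambda$. On the part of $\Lambda$ in each interval of the $k$th partition, let $a_k$ be the minimum of $a$ over that part. Let $a_0:=0$. Then $a_k\uparrow a$, and we extend $a_{k+1}-a_k$ to $\lambda_k$ by cut--off functions.

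Put $F(t,s):=\sum_k\chi_k(t)\lambda_k(s)$. This is smooth for $t<1$, non--decreasing in $t$, and zero for $t\le1/2$. The set $e(\Lambda)$ is closed, so it is the zero set of a smooth function $\psi\ge0$. With $\zeta=G(t,z)$, define
\begin{gather*}
b(t,z):=\partial_t\Psi(t,\zeta),\qquad\kappa(t,z):=2\sum_{i,j}|\partial_{z_j}G_i(t,z)|^2,\\
U(t,z):=\partial_tF(t,\zeta_n)+\frac14|\partial_sF(t,\zeta_n)|^2+\frac{\psi(\zeta)}{t(1-t)}.
\end{gather*}
Then $L:=\kappa|v-b|^2+U$ satisfies (L4).

Let $\gamma$ be absolutely continuous with finite action, and put $\zeta(t):=G(t,\gamma(t))$. Then $\zeta'=D_zG\,(\gamma'-b)$, so $2|\zeta'|^2\le\kappa|\gamma'-b|^2$. In particular, $\zeta$ extends continuously to $[0,1]$. The last term of $U$ forces $\psi(\zeta(0))=\psi(\zeta(1))=0$. Thus $\zeta(0)=e(s_0)$ and $\zeta(1)=e(s_1)$ for some $s_0,s_1\in\Lambda$. By the continuity of $\Psi$, the path $\gamma$ joins $\xi(s_0)$ to $\eta(s_1)$. Moreover,
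$$\frac{d}{dt}F(t,\zeta_n(t))\le\partial_tF+\frac14|\partial_sF|^2+|\zeta'|^2,\qquad\liminf_{t\to1}F(t,\zeta_n(t))\ge a(s_1),$$
where the second inequality follows from Fatou's lemma for the series. Consequently,
\begin{align*}
S_L(\gamma)&\ge\int_0^1|\zeta'|^2dt+a(s_1)\ge|e(s_0)-e(s_1)|^2+a(s_1)\\
&\ge|\xi(s_0)-\xi(s_1)|^p+|\xi(s_1)-\eta(s_1)|^p\ge|\xi(s_0)-\eta(s_1)|^p.
\end{align*}
This is (\ref{low}).

Finally, let $s=s(x,y)$ be the least point of $\Lambda$ with $(\xi,\eta)(s)=(x,y)$. It is lower semicontinuous in $(x,y)$, hence Borel. The path $\Psi(\cdot,e(s))$ is Lipschitz, joins $x$ to $y$, and has action $\int_0^1\partial_tF(t,s)dt=|x-y|^p$. Therefore $L$ is exact.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{null}]
Suppose that $n\nu\le d$, and put $q:=1/\nu>1$, so that $qd\ge n$. We may assume $C=1$. The inverse of $e$ extends to a map $\phi$ on the closure $E$ of $e(A)$, with $|\phi(z)-\phi(z')|\le|z-z'|^q$. Covering by small balls shows that $\phi$ maps null subsets of $E$ to null sets. To reach a contradiction, it suffices to show that $\phi(E_R)$ is null for every $R$, where $E_R$ is the set of density points of $E$ in the ball $B(0,R)$.

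Fix an integer $N$. For each $z\in E_R$, there is $r_z\in(0,1]$ such that every point of $B(z,5r_z)$ is within $r_z/N$ of $E$. Any point of $E\cap B(z,5r_z)$ is then linked to $z$ by a chain in $E$ with $N$ steps of length at most $7r_z/N$. So $\phi(E\cap B(z,5r_z))$ lies in a ball of radius $N^{1-q}(7r_z)^q$.

By Vitali's covering lemma, there are disjoint balls $B(z_i,r_{z_i})$ such that the balls $B(z_i,5r_{z_i})$ cover $E_R$. We have $\sum_ir_{z_i}^{qd}\le\sum_ir_{z_i}^n\le(R+1)^n$. Hence the outer measure of $\phi(E_R)$ is $O(N^{(1-q)d})$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cantor}]
Note that $n\ge2$. Choose $\rho\in(2^{-n\nu/d},1/2)$. For binary sequences $\omega=(\omega_l)_{l\ge1}$ and $w=(w_l)_{l\ge1}$, define $X(\omega)\in[0,1]^d$ and $Y(w)\in\R^n$ by
$$X_j(\omega):=\sum_{k\ge0}\omega_{kd+j}2^{-k-1},\quad Y_j(w):=\sum_{k\ge0}w_{kn+j}\rho^k.$$
The map $X$ is onto. If $w_l\ne w_l'$ for some $l=kn+j$, $1\le j\le n$, then
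\begin{equation}\label{gap}
|Y_j(w)-Y_j(w')|\ge\frac{1-2\rho}{1-\rho}\rho^{l/n}.
\end{equation}
Given two binary sequences $\omega,\tilde\omega$, form $w$ as follows. At the places $nk^2$, $k\ge1$, write $\omega_1,\tilde\omega_1,\omega_2,\tilde\omega_2,\dots$. At the remaining places, write $\omega_1,\omega_2,\dots$. The $m$th remaining place is at most $m+\sqrt m$. If $\omega$ and $\omega'$ first differ at the index $m$, then (\ref{gap}) and the choice of $\rho$ give
$$|X(\omega)-X(\omega')|^\nu\le C2^{-m\nu/d}\le C'\rho^{(m+\sqrt m)/n}\le C''|Y(w)-Y(w')|.$$
Also by (\ref{gap}), $Y_n(w)$ determines $(\omega,\tilde\omega)$. So $(\omega,\tilde\omega)\mapsto Y_n(w)$ is a homeomorphism onto a Cantor set.

Let $\mathbf 1:=(1,\dots,1)\in\R^d$. For each integer $M\ge1$, put
$$\xi=M(2X(\omega)-\mathbf 1),\quad\eta=M(2X(\tilde\omega)-\mathbf 1),\quad e=C''(2M)^\nu Y(w)+(0,\dots,0,s_M).$$
Regard these as functions of $s=e_n$, which runs over a Cantor set $\Lambda_M$. Choose $s_M\ge0$ so that $\Lambda_M$ lies at least $(2M\sqrt d)^\nu$ to the right of $\Lambda_1,\dots,\Lambda_{M-1}$. Then $\Lambda:=\bigcup_M\Lambda_M$ has the required properties.
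\end{proof}

\begin{proof}[Proof of Remark \ref{rk2}]
(i) Let $(x_j)$ be dense in $\R^d$, and choose $z_j\in\R^n$ with $|z_i-z_j|\ge c(x_i,x_j)$ for all $i,j$. Put
$$f(z,x)=g(z,x):=\inf_j\{c(x,x_j)+|z-z_j|\}.$$
This function is continuous and $1$--Lipschitz in $z$, and $f(z,x)+g(z,y)\ge c(x,y)$. If $j$ is the first index with $c(x,x_j)<\varepsilon$, then $f(z_j,x)+g(z_j,y)\le c(x,y)+2\varepsilon$. The Lagrangian built from $f,g$ in the proof of Theorem \ref{thm1} therefore satisfies $T_c\le V_L\le T_c+2\varepsilon$ for every $\varepsilon>0$.

(ii) Suppose that $L$ is exact and bounded near $t=1$, locally uniformly in $(z,v)$. Take an optimal path from $x$ to $x$. For $y\neq x$ near $x$, add $(y-x,0)/|y-x|$ to its velocity during the last $|y-x|$ units of time. Then (\ref{low}) gives $|x-y|^p\le C_x|x-y|$, which is false for $y$ close to $x$. The case $t=0$ is symmetric.

(iii) The Lagrangians constructed above satisfy (\ref{low}) for all absolutely continuous paths, so the existence statements are unchanged. So is the proof of Theorem \ref{thm2}, (ii).

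For the other non--existence statements, let $P$ be uniform on $[0,1]^d$, and let $Z$ be an absolutely continuous minimizer for the marginals $P,P$. Almost surely, $S_L(Z)=0$ and $\pi Z(0)=\pi Z(1)$. By Fubini's theorem, $Z$ is a.s.\ differentiable at some fixed $t_*\in J$. Hence, for some $M$, it satisfies (\ref{bdd}) with positive probability. The splicing argument in the proof of Theorem \ref{thm1} used only (\ref{bdd}). It now gives (\ref{emb}) on a set of positive outer measure. This is enough for Lemma \ref{null} and for the proof of Theorem \ref{thm2}, (i).
\end{proof}

\end{document}
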